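\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\argmin}{argmin}

\title{Lipschitz continuity of the neutral belief\\ over collapsing convex supports}
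\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study expected values with respect to the uniform distribution on a moving compact convex set. Cotrina, Flores, Salas and Svensson proved that this distribution is Lipschitz for the Wasserstein-1 distance, at least locally, when the support is Lipschitz and has constant dimension, or solves a linear program with fixed matrix and cost. We replace both hypotheses by one condition on the individual supports: every subset of diameter $\varepsilon$ has a translate in the support within distance $\kappa\varepsilon$ of any prescribed point of it. For such sets of dimension at most $k$, the Wasserstein-$\infty$ distance between the uniform distributions is at most $C_k\kappa^{k-1}$ times the Hausdorff distance, and the exponent $k-1$ is optimal. The supports may be curved, rotate and change dimension. For smooth convex constraints whose right-hand sides may also be perturbed, we obtain a characterization: all expected values of Lipschitz costs are locally Lipschitz if and only if the constant positive linear dependence condition holds.
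\end{abstract}

\section{Introduction}\label{sec:intro}

In an optimization problem with decision-dependent uncertainty, each decision $x$ in a metric space $X$ determines the law $\beta_x$ of a random parameter $y\in\R^m$. Given a cost $\theta$, one has to solve
\begin{equation}\label{eq:problem}
\min_{x\in X}\ \phi(x):=\E_{\beta_x}[\theta(x,\cdot)].
\end{equation}
Algorithms for \eqref{eq:problem} commonly assume that $x\mapsto\beta_x$ is Lipschitz for a Wasserstein distance (see, e.g., \cite{DX}). In bilevel programming this property has to be derived from the data. There one is given the set $S(x)$ of optimal responses of a follower, and $\beta_x$ is a distribution on $S(x)$, called a \emph{belief}. The model is due to Mallozzi and Morgan \cite{MM} and was developed by Salas and Svensson \cite{SS} as the Bayesian approach. Its basic instance is the \emph{neutral belief} $\iota$, for which $\iota_x$ is uniform on $S(x)$.

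The difficulty comes from supports that become thin. On convex sets with nonempty interior, the Hausdorff distance and the Wasserstein-2 distance between uniform laws define the same topology \cite{FKM}. This fails when the dimension can drop. Salas and Svensson recovered continuity by enclosing $S(x)$ between two product sets. Cotrina, Flores, Salas and Svensson \cite{CFSS} then proved the strongest Lipschitz results that we know of. For a Lipschitz map $S$ with compact convex values, they showed that $\iota$ is:
\begin{enumerate}
\item[(I)] locally Lipschitz for $W_1$ if $\dim S(x)$ is constant, and for the total variation distance if this dimension is $m$ \cite[Theorems 4.1 and 4.5]{CFSS};
\item[(II)] Lipschitz for $W_1$ if $S(x)=\argmin_y\{c^\top y: Ax+By\le b\}$ and the joint feasible set is bounded \cite[Theorem 5.4]{CFSS}.
\end{enumerate}
The bounds in (I) blow up as the volume of $S(x)$ tends to zero. Statement (II) comes without a bound. It rests on a criterion \cite[Theorem 4.7]{CFSS} that requires four auxiliary set-valued maps and a Lipschitz ratio of their volumes. Nonlinear lower-level problems are treated under Slater's condition, which excludes changes of dimension. The computation of Lipschitz constants is left open in \cite[Section 6]{CFSS}.

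In this work we identify a geometric property that is shared by (I) and (II) and is enough by itself. Let $\kappa\ge1$. We call a nonempty compact convex set $K$ \emph{$\kappa$-repetitive} if, for every nonempty compact $P\subseteq K$ and every $y\in K$, there is a vector $v$ such that
\begin{equation}\label{eq:rep}
P+v\subseteq K\cap\overline B(y,\kappa\diam P).
\end{equation}
The name is borrowed from the linear repetitivity of Delone sets \cite{LP}. Our main result, Theorem~\ref{thm:main}, states that the uniform distributions on any two $\kappa$-repetitive sets of dimension at most $k$ satisfy
\[
d_H(K,K')\le W_\infty(\mu_K,\mu_{K'})\le C_k\,\kappa^{k-1}\,d_H(K,K').
\]
It extends the Wasserstein statements in (I) and (II) to supports that may be curved, rotate and collapse at the same time, and it strengthens $W_1$ to $W_\infty$. The bound is global and involves no volume, diameter or ambient dimension. The exponent $k-1$ cannot be lowered, even for linear costs (Proposition~\ref{prop:sharp}).

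Our second result, Theorem~\ref{thm:cpld}, shows that the hypothesis is also necessary for smooth convex systems $g(x,y)\le b$ with parameter $(x,b)$. For these, local Lipschitz continuity of the expected values is equivalent to the constant positive linear dependence condition (CPLD) of Qi and Wei \cite{QW}. That CPLD gives error bounds and Lipschitz behavior of the feasible \emph{set} is known \cite{AHSS,MeMi}; our contribution concerns the distribution on this set.

The idea of comparing a thin set with inner and outer products comes from \cite{SS,CFSS}. Here the products are extracted from \eqref{eq:rep}, at all scales simultaneously. We do not use the criterion \cite[Theorem 4.7]{CFSS}, and we do not claim to contain it. Nor do we treat total variation, for which even continuity fails when the dimension changes.

Section~\ref{sec:pre} fixes the notation and the problem. Section~\ref{sec:convex} contains the geometric lemmas, and Section~\ref{sec:main} the main theorem. Section~\ref{sec:bilevel} gives the applications to bilevel programming, and Section~\ref{sec:end} lists some open questions.

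\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{General notation}

We write $\B$ for the closed Euclidean unit ball, $\B_F:=\B\cap F$ for a subspace $F$, and $d_H$ for the Hausdorff distance. For a nonempty compact convex set $K$, we denote by $|K|$ its Lebesgue measure in its affine hull and by $\mu_K$ its uniform distribution, and we put $\varphi_K:=\int\varphi\,d\mu_K$. A \emph{convex body} of $F$ is a compact convex set with nonempty interior in $F$. For such a body $A$ and $t\ge0$, let
\[
A_{-t}:=\{z\in F: z+t\B_F\subseteq A\}.
\]
When we work in $\R^n$, the letter $C$ denotes constants that depend only on $n$.

We use the following classical facts (see \cite{Sch} for the first two).
\begin{itemize}
\item \emph{Cancellation.} If $A+D\subseteq A'+D$ for nonempty compact convex sets, then $A\subseteq A'$. Hence $A_{-t-u}\subseteq A'_{-u}$ for convex bodies with $d_H(A,A')\le t$.
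\item \emph{John's theorem.} Every convex body of $\R^n$ has a translate lying between $\El$ and $n\El$ for some ellipsoid $\El$ centered at $0$.
\item \emph{Poincar\'e's inequality} \cite{AD}. For a convex body $K$ and $\varphi$ of class $C^1$,
\begin{equation}\label{eq:poincare}
\int_K|\varphi-\varphi_K|\le\tfrac12\diam(K)\int_K\|\nabla\varphi\|.
\end{equation}
\end{itemize}

\subsection{Preliminaries on couplings}

For compactly supported probability measures, $W_1(\mu,\nu)$ is the supremum of $\int\varphi\,d(\mu-\nu)$ over $1$-Lipschitz functions $\varphi$. The distance $W_\infty(\mu,\nu)$ is the least $\ell$ for which there are random vectors $\xi\sim\mu$ and $\xi'\sim\nu$ with $\|\xi-\xi'\|\le\ell$ almost surely. It is lower semicontinuous for weak convergence, and it dominates both $W_1$ and the Hausdorff distance between the supports. By Strassen's theorem \cite{Str}, $W_\infty(\mu,\nu)\le\ell$ if and only if $\mu(A)\le\nu(A+\ell\B)$ for all closed sets $A$.

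The next lemma is a form of the duality between gradient estimates and Wasserstein bounds (compare \cite{Kuw}).

\begin{lemma}\label{lem:coupling}
Let $(K_t)_{t\in[0,1]}$ be a $d_H$-continuous family of convex bodies of $\R^n$. Assume that, for every $t$ and every Lipschitz function $\varphi$,
\[
\limsup_{t'\to t}\frac{|\varphi_{K_{t'}}-\varphi_{K_t}|}{|t'-t|}\le\ell\int\|\nabla\varphi\|\,d\mu_{K_t}.
\]
Then $W_\infty(\mu_{K_0},\mu_{K_1})\le\ell$.
\end{lemma}

\begin{proof}
Fix a nonempty closed set $A$ and $\eta>0$. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\eta,\infty)$. Put $\varphi^t(y):=\psi(d(y,A)-\ell t)$ and $G(t):=\int\varphi^t\,d\mu_{K_t}$. The function $G$ is continuous, and
\[
G(t')-G(t)=\int(\varphi^{t'}-\varphi^t)\,d\mu_{K_{t'}}+\int\varphi^t\,d(\mu_{K_{t'}}-\mu_{K_t}).
\]
The difference quotients of $\varphi^t$ in $t$ converge uniformly to the continuous function $\partial_t\varphi^t$, and $\partial_t\varphi^t\ge\ell\|\nabla\varphi^t\|$ almost everywhere. So the lower right Dini derivative of $G$ is nonnegative everywhere, and
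\[
\mu_{K_0}(A)\le G(0)\le G(1)\le\mu_{K_1}(A+(\ell+\eta)\B).
\]
Let $\eta\to0$ and apply Strassen's theorem.
\end{proof}

\subsection{Problem formulation}

Let $(X,d)$ be a metric space and let $S:X\tto\R^m$ have nonempty compact convex values. Lipschitz continuity of $S$ always refers to $d_H$. The neutral belief over $S$ is $\iota_x:=\mu_{S(x)}$, and we consider \eqref{eq:problem} with $\beta=\iota$. The following observation reduces the study of $\phi$ to that of $\iota$.

\begin{proposition}\label{prop:reduction}
Assume that $\iota$ is $\ell$-Lipschitz for $W_\infty$ and that
$|\theta(x,y)-\theta(x',y')|\le L_1d(x,x')+L_2\|y-y'\|$.
Then $\phi$ is $(L_1+L_2\ell)$-Lipschitz. The same bound holds for the lower quantile of $\theta(x,\cdot)$ under $\iota_x$ at any fixed level in $(0,1]$.
\end{proposition}

\begin{proof}
Under an optimal coupling of $\iota_x$ and $\iota_{x'}$, the two costs differ almost surely by at most $(L_1+L_2\ell)d(x,x')$.
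\end{proof}

\section{Some properties of repetitive convex sets}\label{sec:convex}

\subsection{Examples and product structure}

We say that $\gamma$ is a \emph{Hoffman constant} of a family $(a_i)_{i\in I}$ of vectors if
\[
d(y,K)\le\gamma\sup_{i\in I}(\langle a_i,y\rangle-b_i)_+\qquad\forall y\in\R^m
\]
whenever $K=\{y:\langle a_i,y\rangle\le b_i,\ i\in I\}$ is nonempty. Every finite family has one \cite{Hof}; see \cite{CCP} for infinite families.

\begin{lemma}\label{lem:examples}
Let $K$ be a nonempty compact convex set.
\begin{enumerate}
\item If $K$ is not a point and contains a ball of radius $r$ of its affine hull, then $K$ is $(\diam K/r)$-repetitive.
\item If $K=\{y:\langle a_i,y\rangle\le b_i,\ i\in I\}$, where $\|a_i\|\le1$ and $(a_i)$ has Hoffman constant $\gamma$, then $K$ is $(1+\gamma)$-repetitive.
\item If $K$ is $\kappa$-repetitive, then $K+t\B$ is $(\kappa+2)$-repetitive for all $t>0$.
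\end{enumerate}
\end{lemma}

\begin{proof}
In each case let $P$ and $y$ be as in \eqref{eq:rep}, and put $\varepsilon:=\diam P$.

1. If $\varepsilon\ge r$, take $v=0$. Otherwise, the homothety with center $y$ and ratio $\varepsilon/r$ maps the given ball to a ball of radius $\varepsilon$ in $K\cap\overline B(y,\varepsilon\diam K/r)$. This ball contains a translate of $P$.

2. Fix $q\in P$. The set $\{v:P-q+v\subseteq K\}$ contains $q$, and it is obtained by lowering each $b_i$ by at most $\varepsilon$. It therefore contains a point within $\gamma\varepsilon$ of $y$.

3. Let $y':=\proj(y,K)$. If $\varepsilon\le t$, then $y'+t\B$ contains a ball of radius $\varepsilon$ that contains $y$, and we translate $P$ into it. If $\varepsilon>t$, apply \eqref{eq:rep} to $y'$ and to the projection of $P$ onto $K$, whose diameter is at most $\varepsilon$. The resulting $v$ satisfies $P+v\subseteq(K+t\B)\cap\overline B(y,\kappa\varepsilon+2t)$.
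\end{proof}

\begin{example}
By part 2, all rectangles are repetitive with a common constant. In contrast, consider the trapezoids $\conv\{(0,0),(1,0),(1,x),(x^{1/4},x)\}$ of \cite[Example 2.6]{CFSS}, whose neutral belief is not Lipschitz. A vertical segment of length $x$ fits only where $y_1\ge x^{1/4}$, so $\kappa\ge x^{-3/4}$. This is the rate at which the derivative of the expected value blows up in that example.\hfill$\Diamond$
\end{example}

A repetitive body is an exact cylinder, away from its ends, at every large gap between its widths. To state this, put $M:=96n^24^n$ and
\begin{equation}\label{eq:ellipsoid}
\El:=\Big\{y\in\R^n:\sum_i y_i^2/\sigma_i^2\le1\Big\},\qquad\sigma_1\ge\dots\ge\sigma_n>0.
\end{equation}

\begin{lemma}\label{lem:cylinder}
Let $K$ be $\kappa$-repetitive with $\El\subseteq K\subseteq3n\El$, and assume that $\sigma_k>M\kappa\sigma_{k+1}$. Put $F:=\spn(e_1,\dots,e_k)$, $P:=K\cap F^\perp$ and $A:=\{v:P+v\subseteq K\}$. Then there is a linear map $a:F\to F^\perp$, with graph $G:=\{z+az:z\in F\}$, such that
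\begin{enumerate}
\item[(i)] $\{z+az:z\in\frac12\El\cap F\}\subseteq A\subseteq G$;
\item[(ii)] $K\subseteq G+P$ and $K\subseteq A+6n\kappa\sigma_{k+1}\B$;
\item[(iii)] $a(\El\cap F)\subseteq6n\El\cap F^\perp$, and hence $\|a\|\le6n/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be the orthogonal projection onto $F$. The fibers $K_z:=\{w\in F^\perp:z+w\in K\}$, $z\in F$, have diameter at most $6n\sigma_{k+1}$. Their $(n-k)$-dimensional volume is upper semicontinuous in $z$, so some fiber $P^*$ has maximal volume, and this volume is positive. The set $A^*:=\{v:P^*+v\subseteq K\}$ is compact and convex. If $z+w\in A^*$ with $z\in F$ and $w\in F^\perp$, maximality forces $K_z=P^*+w$. Thus $\pi$ is injective on $A^*$. By \eqref{eq:rep},
\[
\El\cap F\subseteq\pi K\subseteq\pi A^*+6n\kappa\sigma_{k+1}\B_F\subseteq\pi A^*+\tfrac12(\El\cap F),
\]
and cancellation gives $\frac12\El\cap F\subseteq\pi A^*$. In particular, $P=K_0$ is a translate of $P^*$, and $A$ is a translate of $A^*$ by a vector of $F^\perp$.

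Since $A$ is convex and contains $0$, the map $\pi$ is injective on $G:=\spn A$. So $G$ is the graph of a linear map $a$, and (i) holds. Since $0\in P$, we have $A\subseteq K\subseteq3n\El$, which gives (iii). Applying \eqref{eq:rep} to $P$, and using $0\in P$ again, we get the second inclusion in (ii).

Finally, let $z+az+w\in K$ with $z\in F$ and $w\in F^\perp$. For small $t>0$, we have $P-t(z+az)\subseteq K$. Taking convex combinations gives $(tw+P)/(1+t)\subseteq P$, that is, $tw+P\subseteq tP+P$. By cancellation, $w\in P$.
\end{proof}

\subsection{An inequality for boundary layers}

Fix integers $0=k_0<k_1<\dots<k_s=n$. Let $F_j:=\spn(e_1,\dots,e_{k_j})$, and let $\pi_j$ be the orthogonal projection onto $F_j$. Let $\rho_0,\dots,\rho_{s-1}$ and $r_1,\dots,r_s$ be positive numbers with $\rho_j\le4^{-s}r_j$ for $1\le j<s$. A convex body $K$ of $\R^n$ is \emph{layered with data $(\rho_j;r_j)$} if:
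\begin{enumerate}
\item[(L1)] $Q_j:=(\Id-\pi_j)K\subseteq\rho_j\B$ for $0\le j<s$;
\item[(L2)] $r_j\B_{F_j}\subseteq K$ for $1\le j\le s$;
\item[(L3)] for $1\le j<s$, there is a compact convex set $T_j\subseteq F_j$ with $T_j+Q_j\subseteq K$ and $\pi_jK\subseteq T_j+\rho_j\B_{F_j}$.
\end{enumerate}
These conditions imply $\rho_0\ge r_1\ge\rho_1\ge\dots\ge\rho_{s-1}\ge r_s$ and, by cancellation, $(\pi_jK)_{-\rho_j}\subseteq T_j$. We put
\[
\Lambda:=\prod_{j=1}^s\frac{\rho_{j-1}}{r_j}.
\]
The gaps $r_j/\rho_j$, which may be arbitrarily large, do not enter this product.

A Borel function $f:\R^n\to\R$ is \emph{$\alpha$-adapted} to $K$ if, for $1\le j<s$ and $w\in F_j^\perp$, the function $z\mapsto f(z+w)$ is constant on the interior of $(\pi_jK)_{-\alpha\rho_j}$ in $F_j$. For example, $\one_K$ is $1$-adapted. The next proposition is the main estimate of the paper.

\begin{proposition}\label{prop:layer}
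Let $K$ be layered with data $(\rho_j;r_j)$.
\begin{enumerate}
\item[(i)] For $y\in K$ and $0<t\le r_s$, we have $d(y,K_{-t})\le C\Lambda t$.
\item[(ii)] If $\tau>0$ and $f$ is $1$-adapted with $|f|\le\one_{K\setminus K_{-\tau}}$, then, for every Lipschitz function $\varphi$,
\[
\Big|\int_Kf\,(\varphi-\varphi_K)\Big|\le C\Lambda\tau\int_K\|\nabla\varphi\|.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By mollification, we may take $\varphi$ of class $C^1$. We argue by induction on $s$, and write $r:=r_s$.

\emph{Step 1: sections.} Suppose that $s>1$. Put $F:=F_{s-1}$, $Q:=Q_{s-1}$, $\rho:=\rho_{s-1}$, $D:=\pi_{s-1}K$ and $U:=D_{-2\rho}$. For $w\in Q$, let $K^w:=\{z\in F:z+w\in K\}$. Since $2\rho\le r_{s-1}/2$, we have $2\rho\B_F\subseteq\frac12D$, and so
\begin{equation}\label{eq:sections}
\tfrac12D\subseteq U\subseteq K^w\subseteq D.
\end{equation}
Hence $K^w$ is layered in $F$, with $s-1$ in place of $s$, data $(2\rho_j;r_j/2)$ and the same sets $T_j$. The product associated with these data is $4^{s-1}\Lambda'$, where $\Lambda':=\Lambda r/\rho\ge1$.

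If $h$ is $2$-adapted to $K$, then $h(\cdot+w)$ is $1$-adapted to $K^w$. The function $\one_U$ is also $1$-adapted to $K^w$. Indeed, let $1\le j<s-1$, $u\in(\pi_jK)_{-2\rho_j}$ and $v\in F\cap F_j^\perp$. Since $2\rho\le\rho_j$, we have $u+2\rho\B_{F_j}\subseteq T_j$. Moreover, $T_j+(\Id-\pi_j)D\subseteq D$. Thus $u+v\in U$ if and only if $v\in((\Id-\pi_j)D)_{-2\rho}$, and this condition does not involve $u$.

\emph{Step 2: proof of (i).} By a homothety with center $y$, it suffices to take $t=r$. If $s=1$, then $0\in K_{-r}$ and $\|y\|\le\rho_0=\Lambda r$. If $s>1$, write $y=z+w$ with $z\in K^w$. By induction, there is $z'\in(K^w)_{-2\rho}\subseteq U$ with $\|z-z'\|\le C\Lambda'\rho$. Then $z'+r\B\subseteq D_{-\rho}+Q\subseteq K$, and $\|y-z'\|\le C\Lambda'\rho+\rho\le C\Lambda r$.

\emph{Step 3: spreading the layer.} Let $c$ be the metric projection onto $K_{-r}$, and put $\Phi_t(y):=c(y)+t(y-c(y))$ for $t>0$. Since $c\circ\Phi_t=c$, the map $\Phi_t$ is a bi-Lipschitz bijection of $\R^n$ with inverse $\Phi_{1/t}$. For $t\in[\frac12,1]$, this inverse is $3$-Lipschitz. Define
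\[
\T f(y):=2\int_{1/2}^1f(\Phi_{1/t}(y))\,|\det \nabla\Phi_{1/t}(y)|\,dt
\]
where $c$ is differentiable, and $\T f(y):=0$ elsewhere. For continuous $\psi$, a change of variables gives
\begin{equation}\label{eq:push}
\int\psi\,\T f=2\int_{1/2}^1\int f(y)\,\psi(\Phi_t(y))\,dy\,dt.
\end{equation}

Fix $y$, and let $\gamma$ be the value at $y-c(y)$ of the gauge of $K-c(y)$. This set contains $r\B$. Therefore $\Phi_{1/t}(y)\in K\setminus K_{-\tau}$ implies $1-\tau/r<\gamma/t\le1$, which for $t\le1$ gives $\gamma\le t\le\gamma+\tau/r$. It follows that
\begin{equation}\label{eq:spread}
|\T f|\le\T|f|\le2\cdot3^n\,\frac{\tau}{r}\,\one_K.
\end{equation}
By (i), for $y\in K$ and $t\in[\frac12,1]$,
\[
|\varphi(y)-\varphi(\Phi_t(y))|\le C\Lambda r\int_{1/2}^1\|\nabla\varphi(\Phi_u(y))\|\,du.
\]
Using \eqref{eq:push} for $f$ and for $|f|$, and then \eqref{eq:spread}, we obtain
\begin{equation}\label{eq:cost}
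\Big|\int(f-\T f)(\varphi-\varphi_K)\Big|\le C\Lambda r\int\|\nabla\varphi\|\,\T|f|\le C\Lambda\tau\int_K\|\nabla\varphi\|.
\end{equation}

The function $\T f$ is $2$-adapted. Indeed, for $1\le j<s$, the inequality $r\le\rho_j$ and (L3) give
\[
(\pi_jK)_{-2\rho_j}+(Q_j)_{-r}\subseteq K_{-r}\subseteq F_j+(Q_j)_{-r}.
\]
So $c(z+w)=z+\proj(w,(Q_j)_{-r})$ for $z\in(\pi_jK)_{-2\rho_j}$ and $w\in F_j^\perp$. For $z$ in the interior of that set, neither the differentiability of $c$ at $z+w$ nor the integrand defining $\T f(z+w)$ depends on $z$.

\emph{Step 4: bounded densities.} By \eqref{eq:spread} and \eqref{eq:cost}, it remains to prove that every $2$-adapted $h$ with $|h|\le\one_K$ satisfies
\begin{equation}\label{eq:bounded}
\Big|\int_Kh\,(\varphi-\varphi_K)\Big|\le C\Lambda r\int_K\|\nabla\varphi\|.
\end{equation}
For $s=1$ this follows from \eqref{eq:poincare}, so let $s>1$. Denote by $p(w)$ and $q(w)$ the means of $\varphi(\cdot+w)$ over $K^w$ and over $U$, respectively, and put $V(w):=\int_{K^w}\|\nabla\varphi(z+w)\|\,dz$.

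The function $h(\cdot+w)$ has a constant value $h_0(w)$ on the interior of $U$. By Step 1, the functions $h(\cdot+w)-h_0(w)\one_{K^w}$ and $\one_{K^w\setminus U}$ are $1$-adapted to $K^w$. They are bounded by $2$, and they vanish on $(K^w)_{-3\rho}$ and outside $K^w$. Since $\varphi(\cdot+w)-p(w)$ has mean zero on $K^w$, the induction hypothesis gives
\begin{align}
\Big|\int_{K^w}h(z+w)\big(\varphi(z+w)-p(w)\big)\,dz\Big|&\le C\Lambda'\rho\,V(w),\label{eq:ind1}\\
|U|\,|q(w)-p(w)|&\le C\Lambda'\rho\,V(w).\label{eq:ind2}
\end{align}
Inequality \eqref{eq:poincare} on $Q$ gives $|U|\int_Q|q-q_Q|\le\rho\int_QV$. Also, $|K^w|\le2^n|U|$ by \eqref{eq:sections}. Together with \eqref{eq:ind2}, these yield
\[
\int_Q|K^w|\,|p(w)-q_Q|\,dw\le C\Lambda'\rho\int_QV.
\]
The number $\varphi_K$ is the mean of $p$ for the weight $|K^w|$. So replacing $q_Q$ by $\varphi_K$ at most doubles the left-hand side. Adding the integral of \eqref{eq:ind1} over $Q$ proves \eqref{eq:bounded}, because $\Lambda'\rho=\Lambda r$.
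\end{proof}

\section{Lipschitz continuity of the neutral belief}\label{sec:main}

We first compare two full-dimensional sets that are close relative to their width. We then remove both restrictions, and finally show that the resulting exponent is optimal.

\subsection{The full-dimensional case}

\begin{lemma}\label{lem:aligned}
Let $K_0$ and $K_1$ be layered with the same subspaces $F_j$ and the same data. Assume that $2\rho_j\le4^{-s}r_j$ for $1\le j<s$. Then $W_\infty(\mu_{K_0},\mu_{K_1})\le C\Lambda\,d_H(K_0,K_1)$.
\end{lemma}

\begin{proof}
We may assume that $\delta:=d_H(K_0,K_1)>0$. The bodies $K_t:=(1-t)K_0+tK_1$ satisfy (L1)--(L3) with the same data, so they are also layered with data $(2\rho_j;r_j)$. Take $t'\ne t$ with $\tau:=|t-t'|\delta\le\rho_{s-1}$. Since $d_H(K_t,K_{t'})\le\tau$, cancellation gives
\[
(K_t)_{-\tau}\subseteq K_{t'},\qquad(\pi_jK_t)_{-2\rho_j}\subseteq(\pi_jK_{t'})_{-\rho_j}.
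\]
Hence Proposition~\ref{prop:layer}, with data $(2\rho_j;r_j)$, applies to $f=\one_{K_t\setminus K_{t'}}$. With $D:=K_t\cap K_{t'}$, it gives
\[
|D|\,|\varphi_D-\varphi_{K_t}|\le C\Lambda\tau\int_{K_t}\|\nabla\varphi\|.
\]
The same holds with $t$ and $t'$ exchanged. As $t'\to t$, the volume of $K_t\Delta K_{t'}$ tends to zero. Thus Lemma~\ref{lem:coupling} applies with $\ell=2C\Lambda\delta$.
\end{proof}

\begin{proposition}\label{prop:full}
Let $K,K'\subseteq\R^n$ be $\kappa$-repetitive, and let $\delta:=d_H(K,K')>0$. If $K$ contains a ball of $\R^n$ of radius $2n\delta$, then $W_\infty(\mu_K,\mu_{K'})\le C\kappa^{n-1}\delta$.
\end{proposition}

\begin{proof}
By John's theorem, after a rigid motion we have $2\El\subseteq K\subseteq2n\El$, with $\El$ as in \eqref{eq:ellipsoid}. The hypothesis gives $\delta\B\subseteq\El$. By cancellation, both $K$ and $K'$ lie between $\El$ and $3n\El$.

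Let $k_1<\dots<k_{s-1}$ be the indices $k$ with $\sigma_k>M\kappa\sigma_{k+1}$, and put $k_0:=0$ and $k_s:=n$. At each $k_j$ with $1\le j<s$, Lemma~\ref{lem:cylinder} provides $P_j,A_j,a_j,G_j$ for $K$. We use primes for the objects associated with $K'$.

\emph{Straightening the cylinders.} If $i<j$, then $P_j\subseteq P_i$, so $A_i\subseteq A_j$ and $G_i\subseteq G_j$. Define
\[
N:=\sum_{j=1}^{s-1}a_j(\pi_j-\pi_{j-1}),\qquad\Psi:=\Id+N.
\]
By Lemma~\ref{lem:cylinder}(iii), we have $\|N\|\le\frac12$ and $N\El\subseteq6n^2\El$. Also $NF_{j-1}^\perp\subseteq F_j^\perp$, so $N^s=0$. Consequently,
\[
\|\Psi^{\pm1}\|\le2,\qquad\Psi^{-1}\El\subseteq C\El,\qquad\Psi F_j^\perp=F_j^\perp,\qquad\Psi F_j=G_j,
\]
where the last equality uses that the $G_j$ are nested.

Put $\widetilde K:=\Psi^{-1}K$ and $T_j:=\Psi^{-1}A_j\subseteq F_j$. Lemma~\ref{lem:cylinder} gives
\[
T_j+\Psi^{-1}P_j\subseteq\widetilde K\subseteq(F_j+\Psi^{-1}P_j)\cap(T_j+12n\kappa\sigma_{k_j+1}\B),
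\qquad \tfrac14\sigma_{k_j}\B_{F_j}\subseteq T_j.
\]
In particular, $(\Id-\pi_j)\widetilde K=\Psi^{-1}P_j\subseteq6n\sigma_{k_j+1}\B$. So $\widetilde K$ is layered with data
\[
\rho_0=6n\sigma_1,\qquad\rho_j=12n\kappa\sigma_{k_j+1}\ \ (1\le j<s),\qquad r_j=\tfrac14\sigma_{k_j}\ \ (1\le j\le s),
\]
and the choice of $M$ ensures that $2\rho_j\le4^{-s}r_j$. The same is true of $\widetilde K':=(\Psi')^{-1}K'$. At each of the $n-s$ indices $k<n$ other than the $k_j$, we have $\sigma_k\le M\kappa\sigma_{k+1}$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda\le C\kappa^{s-1}\prod_{j=1}^s\frac{\sigma_{k_{j-1}+1}}{\sigma_{k_j}}\le C\kappa^{s-1}(M\kappa)^{n-s}\le C\kappa^{n-1}.
\end{equation}

\emph{Comparing $\Psi$ and $\Psi'$.} Let $z\in\frac12\El\cap F_j$. The fibers of $K$ and $K'$ over $z$ are $P_j+a_jz$ and $P'_j+a'_jz$. Given $w$ in the first one, choose $z'+w'\in K'$ within $\delta$ of $z+w$, with $z'\in F_j$ and $w'\in F_j^\perp$. Since $K'\subseteq G_j'+P_j'$, the point $w'+a_j'(z-z')$ lies in the second fiber, and it is within $2\delta$ of $w$. By symmetry, the Hausdorff distance between the two fibers is at most $2\delta$.

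Comparing with the case $z=0$, we get $\|(a_j-a'_j)z\|\le4\delta$. Hence $\|(\Psi-\Psi')y\|\le8n\delta$ on $\El$. Since $\widetilde K'\subseteq C\El$,
\begin{equation}\label{eq:shear}
\|(\Psi-\Psi')y\|\le C\delta\qquad\forall y\in\widetilde K'.
\end{equation}
It follows that $d_H(\widetilde K,\widetilde K')\le2d_H(K,\Psi\widetilde K')\le C\delta$.

By Lemma~\ref{lem:aligned} and \eqref{eq:Lambda}, there are $\xi\sim\mu_{\widetilde K}$ and $\xi'\sim\mu_{\widetilde K'}$ with $\|\xi-\xi'\|\le C\kappa^{n-1}\delta$. Then $\Psi\xi\sim\mu_K$ and $\Psi'\xi'\sim\mu_{K'}$. By \eqref{eq:shear}, these two vectors differ by at most $2\|\xi-\xi'\|+C\delta$.
\end{proof}

\subsection{The case of variable dimension}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For every $k\ge1$ there is a constant $C_k$, depending only on $k$, such that any two $\kappa$-repetitive sets $K,K'\subseteq\R^m$ of dimension at most $k$ satisfy
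\[
d_H(K,K')\le W_\infty(\mu_K,\mu_{K'})\le C_k\,\kappa^{k-1}\,d_H(K,K').
\]
In particular, let $X$ be any metric space, and let $S:X\tto\R^m$ be Lipschitz with $\kappa$-repetitive values of dimension at most $k$. Then the neutral belief over $S$ satisfies
\[
\Lip(S)\le\Lip_{W_\infty}(\iota)\le C_k\,\kappa^{k-1}\Lip(S).
\]
\end{theorem}

\begin{proof}
Only the upper bound needs a proof. We may assume that $k\le m$ and $\delta:=d_H(K,K')>0$.

Suppose first that $m=k$. Put $t_i:=2k\delta(1-\frac1{2k})^i$ and $K_i:=K+t_i\B$ for $i\ge0$, and define $K_i'$ likewise. By Lemma~\ref{lem:examples}, these sets are $3\kappa$-repetitive. Each $K_i$ contains a ball of radius $t_i$, and
\[
d_H(K_0,K_0')=\frac{t_0}{2k},\qquad d_H(K_i,K_{i+1})=t_i-t_{i+1}=\frac{t_i}{2k}.
\]
So Proposition~\ref{prop:full} applies to each consecutive pair in the chain $K_i,\dots,K_0,K_0',\dots,K_i'$. Summing gives
\[
W_\infty(\mu_{K_i},\mu_{K_i'})\le C\kappa^{k-1}(\delta+2t_0)\le C\kappa^{k-1}\delta.
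\]
With $V:=\spn(K-K)$, we have
\[
K+t\B_{V^\perp}\subseteq K+t\B\subseteq(K+t\B_V)+t\B_{V^\perp}.
\]
The ratio of the volumes of the first and last sets tends to $1$ as $t\to0$. Hence $\mu_{K_i}\to\mu_K$ weakly, and similarly for $K'$. The bound follows from the lower semicontinuity of $W_\infty$.

Now let $m>k$. Choose $p\in K$ and $p'\in K'$ with $\|p-p'\|\le\delta$, and $k$-dimensional subspaces $V\supseteq K-p$ and $V'\supseteq K'-p'$. By the singular value decomposition, they have orthonormal bases $(u_i)$ and $(u_i')$ with $\langle u_i,u'_j\rangle=0$ for $i\ne j$ and $c_i:=\langle u_i,u_i'\rangle\in[0,1]$. Let $R:V'\to V$ be the isometry with $Ru_i'=u_i$. For $y=\sum y_iu_i'\in K'-p'$,
\[
\|Ry-y\|^2=2\sum_i(1-c_i)y_i^2\le2\sum_i(1-c_i^2)y_i^2=2\,d(y,V)^2\le8\delta^2.
\]
Thus the isometry $y\mapsto p+R(y-p')$ moves each point of $K'$ by at most $4\delta$. The image $K''$ of $K'$ is $\kappa$-repetitive, with $W_\infty(\mu_{K'},\mu_{K''})\le4\delta$ and $d_H(K,K'')\le5\delta$. It remains to apply the first case to $K$ and $K''$ in $p+V$.
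\end{proof}

\begin{remark}
If $S$ is continuous and has constant dimension, the relative inradius of $S(x)$ is locally bounded below, as one sees by perturbing a simplex of maximal dimension in $S(\bar x)$. So Lemma~\ref{lem:examples}(1) and Theorem~\ref{thm:main} give the Wasserstein statement in (I), now for $W_\infty$. They also give a global bound without quasiconvexity of $X$, a point raised in \cite[Remark 4.6]{CFSS}. Statement (II) is contained in Theorem~\ref{thm:linear} below. For compact $X$, Lipschitz continuity for $W_1$ passes to beliefs with a positive Lipschitz density by \cite[Corollary 2.5]{CFSS}.
\end{remark}

\subsection{Optimality of the exponent}

\begin{proposition}\label{prop:sharp}
For every $k\ge2$ there is $c_k>0$ with the following property. For each $\kappa\ge2\sqrt k$, there are two $\kappa$-repetitive polytopes in $\R^k$ at Hausdorff distance $1$ whose centroids are at distance at least $c_k\kappa^{k-1}$.
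\end{proposition}

\begin{proof}
Put $h:=\kappa/(2\sqrt k)\ge1$. For $b\in\{0,1\}$, let
\[
K_b:=\{y\in\R^k_+:\ y_1\le b,\quad y_i+y_{i+1}/h\le h^{i-1}\ \ (1\le i<k)\}.
\]
Clearly $d_H(K_0,K_1)=1$. Let $P\subseteq K_b$ be compact with diameter $\varepsilon$, and let $y\in K_b$. If $l$ is the coordinatewise minimum of $P$, then $P-l\subseteq K_b\cap[0,\varepsilon]^k$. Put $v_i:=(y_i-2h\varepsilon)_+$. Each displayed constraint either involves only coordinates where $v$ vanishes, or has slack at least $2\varepsilon$ at $v$. Hence $P-l+v\subseteq K_b$. Each point of this set is within $2h\varepsilon$ of $y$ in every coordinate, so $K_b$ is $\kappa$-repetitive.

In the coordinates $u_i:=y_i/h^{i-1}$, the two polytopes do not depend on $h$. The law of $(u_2,\dots,u_k)$ under $\mu_{K_1}$ has density proportional to $1-u_2$ with respect to its law under $\mu_{K_0}$. The last coordinates of the centroids therefore differ by
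\[
h^{k-1}\,\frac{|\mathrm{Cov}(u_2,u_k)|}{\E[1-u_2]},
\]
where the moments are taken under $\mu_{K_0}$.

It remains to see that the covariance is not zero. Under $\mu_{K_0}$, the conditional law of $u_{i+1}$ given $u_2,\dots,u_i$ is the normalized restriction to $[0,1-u_i]$ of a fixed positive density on $(0,1)$. So the conditional expectation of a bounded, strictly monotone function of $u_{i+1}$ is a strictly monotone function of $u_i$. By induction, $\E[u_k\mid u_2]$ is strictly monotone in $u_2$, and the claim follows.
\end{proof}

\section{Applications to bilevel programming}\label{sec:bilevel}

We consider two kinds of lower-level problems: smooth convex problems that need not satisfy Slater's condition, and linear problems in which all coefficients depend on the leader's decision.

\subsection{Convex constraints without Slater's condition}

Let $g:X\times\R^m\to\R^p$. Throughout this subsection, we assume that:
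\begin{itemize}
\item each $g_i(x,\cdot)$ is convex and differentiable, and its gradient $\nabla g_i(x,y)$ is continuous in $(x,y)$;
\item $g(\cdot,y)$ is Lipschitz, uniformly for $y$ in bounded sets.
\end{itemize}
We put
\[
\Sigma(x,b):=\{y\in\R^m:g(x,y)\le b\},\qquad Z:=\{(x,b):\Sigma(x,b)\neq\emptyset\}.
\]
A finite family of vectors is \emph{positively dependent} if its convex hull contains $0$. Condition CPLD \cite{QW}, in its parametric form \cite{MeMi}, holds at $(\bar x,\bar y)$ if the following is true for every $J\subseteq\{i:g_i(\bar x,\bar y)=0\}$: when $(\nabla g_i(\bar x,\bar y))_{i\in J}$ is positively dependent, $(\nabla g_i(x,y))_{i\in J}$ is linearly dependent for all $(x,y)$ near $(\bar x,\bar y)$. It holds under Slater's condition, and also when the gradients are constant.

A \emph{positive circuit} is a minimal positively dependent family $(a_i)_{i\in J}$. Equivalently, it has rank $|J|-1$ and satisfies a linear relation with positive coefficients. Its proper subfamilies are linearly independent, and there is $c>0$ with
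\begin{equation}\label{eq:circuit}
\max_{i\in J}\langle a_i,w\rangle\ge c\|w\|\qquad\forall w\in\spn(a_i)_{i\in J}.
\end{equation}
A linearly dependent family close to a positive circuit is again a positive circuit. Among such families the span varies continuously, and $c$ can be chosen locally uniformly.

Fix $x$ and omit it from the notation. Suppose that $(\nabla g_i(y))_{i\in J}$ is a positive circuit, and let $F(y)$ be its orthogonal complement. If $g_i(y')\le g_i(y)$ for all $i\in J$, then
\begin{equation}\label{eq:level}
y'-y\in F(y),\qquad g_i(y')=g_i(y),\qquad\nabla g_i(y')=\nabla g_i(y)\quad(i\in J).
\end{equation}
Indeed, convexity gives $\langle\nabla g_i(y),y'-y\rangle\le g_i(y')-g_i(y)\le0$, and the positive relation forces equality throughout. Then $\nabla g_i(y)$ is a subgradient of $g_i$ at $y'$.

\begin{lemma}\label{lem:parallel}
Fix $x$. If $(\nabla g_i(y))_{i\in J}$ is a positive circuit for every $y$ in an open ball $N$, then $F(y)$ does not depend on $y\in N$.
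\end{lemma}

\begin{proof}
Fix $y\in N$. By the constant rank theorem, the level set of $(g_i)_{i\in J}$ through $y$ meets $N$ in a manifold of dimension $\dim F(y)$. By \eqref{eq:level}, this manifold lies in $(y+F(y))\cap N$. It is open and closed in that convex set, so it equals it.

Let $e\in F(y)$ with $y\pm e\in N$. By \eqref{eq:level}, each $g_i$, $i\in J$, has the same value and gradient at $y\pm e$ as at $y$. Hence
\[
\pm\langle\nabla g_i(y+h),e\rangle\le g_i(y+h\pm e)-g_i(y+h)=o(\|h\|).
\]
Thus $|J|-1$ of the gradients at $y+h$ form a basis of $F(y+h)^\perp$ that is within $o(\|h\|)$ of its projection onto $F(y)^\perp$. Both families converge to a basis of $F(y)^\perp$, and an orthogonal projector depends smoothly on a basis of its range. So the projector onto $F(\cdot)^\perp$ has derivative zero at every $y\in N$, and it is constant.
\end{proof}

\begin{theorem}\label{thm:cpld}
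Assume that $\Sigma(\bar x,0)$ is nonempty and bounded. The following statements are equivalent, where neighborhoods are those of $(\bar x,0)$ in $Z$.
\begin{enumerate}
\item[(a)] CPLD holds at $(\bar x,\bar y)$ for every $\bar y\in\Sigma(\bar x,0)$.
\item[(b)] On some neighborhood, $\Sigma$ is Lipschitz and its values are $\kappa$-repetitive with a common $\kappa$.
\item[(c)] On some neighborhood, the neutral belief over $\Sigma$ is Lipschitz for $W_\infty$.
\item[(d)] For every Lipschitz $\theta:\R^m\to\R$, the expected value $(x,b)\mapsto\theta_{\Sigma(x,b)}$ is Lipschitz on some neighborhood.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $\max_ig_i(\bar x,\cdot)$ is nonpositive at some point, and at least some $c>0$ on a large sphere around that point. For $x$ near $\bar x$, the function $\max_ig_i(x,\cdot)$ is at most $c/3$ at the point and at least $2c/3$ on the sphere. By convexity, it is at least $2c/3$ outside the sphere. So the sets $\Sigma(x,b)$ lie in a fixed ball for $(x,b)$ near $(\bar x,0)$.

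Theorem~\ref{thm:main} gives (b)$\Rightarrow$(c), and Proposition~\ref{prop:reduction} gives (c)$\Rightarrow$(d).

\medskip
\noindent\emph{Proof of (a)$\Rightarrow$(b).} We adapt the error bound argument of \cite{AHSS,MeMi} to the system that describes the translates of a set inside $\Sigma(x,b)$. For a compact set $P\ni0$, put
\[
G(v):=\max\{g_i(x,v+q)-b_i:\ 1\le i\le p,\ q\in P\}.
\]
Then $G(v)\le0$ means that $P+v\subseteq\Sigma(x,b)$. The subdifferential $\partial G(v)$ is the convex hull of the vectors $\nabla g_i(x,v+q)$ over the maximizing pairs $(i,q)$.

We claim that there is $\varepsilon>0$ such that
\begin{equation}\label{eq:slope}
0<G(v)\le\varepsilon\quad\Longrightarrow\quad d(0,\partial G(v))\ge\varepsilon
\end{equation}
whenever $d(x,\bar x)\le\varepsilon$, $\|b\|_\infty\le\varepsilon$, $P\subseteq\varepsilon\B$ and $\{G\le0\}\neq\emptyset$. Otherwise there are counterexamples $x_n,b_n,P_n,v_n$ for $\varepsilon=1/n$, and we may assume that $v_n\to\bar y\in\Sigma(\bar x,0)$. Let $u_n$ be the element of least norm of $\partial G_n(v_n)$. Then $u_n\to0$, and $u_n\ne0$ because $v_n$ does not minimize $G_n$.

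By Carath\'eodory's theorem, $u_n$ is a convex combination of affinely independent vectors $\nabla g_{i_l}(x_n,v_n+q_{n,l})$ that come from maximizing pairs and lie in the hyperplane $\langle u_n,\cdot\rangle=\|u_n\|^2$. This hyperplane misses $0$, so the vectors are linearly independent. Along a subsequence, the list of indices $i_l$ is fixed. These indices are active at $(\bar x,\bar y)$, and their gradients there are positively dependent. So some set $J$ of them gives a positive circuit.

By CPLD and Lemma~\ref{lem:parallel}, for large $n$ all the vectors $\nabla g_i(x_n,y)$, with $i\in J$ and $y$ in a fixed ball around $\bar y$, lie in one subspace of dimension $|J|-1$. This contradicts linear independence and proves \eqref{eq:slope}.

Now let $G(y)>0$ and $0<\eta<\min(\varepsilon,G(y))$, and let $v$ be the projection of $y$ onto $\{G\le\eta\}$. Then $G(v)=\eta>\inf G$, so $y-v$ is a positive multiple of some $u\in\partial G(v)$. Hence $G(y)\ge\langle u,y-v\rangle\ge\varepsilon\|y-v\|$. Letting $\eta\to0$, we obtain
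\begin{equation}\label{eq:eb}
d(y,\{G\le0\})\le G(y)_+/\varepsilon\qquad\forall y\in\R^m.
\end{equation}
Taking $P=\{0\}$ and $y\in\Sigma(x',b')$ shows that $\Sigma$ is Lipschitz near $(\bar x,0)$.

Next, let $P\subseteq\Sigma(x,b)$ be compact, $q\in P$ and $y\in\Sigma(x,b)$. If $\diam P>\varepsilon$, then \eqref{eq:rep} holds with $v=0$ and a uniform $\kappa$, since the values of $\Sigma$ lie in a fixed ball. Otherwise, apply \eqref{eq:eb} to $P-q$. Here $G(q)\le0$ and $G(y)\le L\diam P$, where $L$ is a local bound for the gradients. This gives \eqref{eq:rep} with $\kappa=1+L/\varepsilon$.

\medskip
\noindent\emph{Proof of (d)$\Rightarrow$(a).} Consider the Banach space of Lipschitz functions that vanish at $0$. For large $n$, those $\theta$ whose expected value is $n$-Lipschitz on the $\frac1n$-neighborhood of $(\bar x,0)$ form a closed, convex and symmetric set. These sets cover the space, so by Baire's theorem one of them contains a ball around $0$. Hence, for some $\eta>0$, the neutral belief is Lipschitz for $W_1$ on
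\[
\{(x,b)\in Z:d(x,\bar x)<2\eta,\ \|b\|_\infty<2\eta\}.
\]
On this set, $\Sigma$ is $d_H$-continuous. Indeed, it is bounded and has closed graph, and the support of a measure is lower semicontinuous under weak convergence.

Let $\bar y\in\Sigma(\bar x,0)$, and let $J$ be a set of active indices whose gradients at $(\bar x,\bar y)$ form a positive circuit. Choose an open neighborhood $O$ of $(\bar x,\bar y)$ on which:
\begin{itemize}
\item $d(x,\bar x)<\eta$, $|g_i|<\eta$ for $i\in J$, and $g_i<\eta$ for $i\notin J$;
\item $(\nabla g_i)_{i\in J}$ is either linearly independent or a positive circuit.
\end{itemize}
Call $(x,y)\in O$ \emph{critical} in the latter case, and let $F(x,y)$ be the orthogonal complement of the circuit. We must show that all points near $(\bar x,\bar y)$ are critical. For $(x,y)\in O$, put
\[
K_t(x,y):=\Sigma(x,b),\qquad\text{where }b_i=g_i(x,y)+t\ \ (i\in J),\quad b_i=\eta\ \ (i\notin J).
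\]
At a critical point, $K_0(x,y)\subseteq y+F(x,y)$ by \eqref{eq:level}.

\emph{Step 1: at a critical point, the affine hull of $K_0(x,y)$ is $y+F(x,y)$.} Otherwise, take a unit vector $e\in F(x,y)$ orthogonal to $K_0-y$, and put $\theta:=|\langle e,\cdot-y\rangle|$. This function vanishes on $K_0$. For any $\alpha>0$, differentiability gives $y+\alpha te\in K_t$ for small $t>0$. Let $z$ maximize $\theta$ on $K_t$. Then $\theta\ge\theta(z)/2\ge\alpha t/2$ on $z+\frac14(K_t-z)$, and so
\[
W_1(\mu_{K_t},\mu_{K_0})\ge4^{-m}\alpha t/2.
\]
For large $\alpha$, this contradicts the Lipschitz bound.

\emph{Step 2: if $(x_0,y_0)$ is critical and $y_0\in\ri K_0(x_0,y_0)$, then all nearby points are critical.} Let $(x_n,y_n)\to(x_0,y_0)$. Let $t_n\ge0$ be the largest number for which $D_n:=K_{-t_n}(x_n,y_n)$ is nonempty, and put $p_n:=\proj(y_n,D_n)$. By convexity, $t_n\le\langle\nabla g_i(x_n,y_n),y_n-p_n\rangle$ for $i\in J$. Averaging with the coefficients of the positive relation at $(x_0,y_0)$ gives
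\begin{equation}\label{eq:tn}
t_n\le\varepsilon_n\|y_n-p_n\|,\qquad\varepsilon_n\to0.
\end{equation}
Thus $t_n\to0$. By continuity of $\Sigma$, we get $D_n\to K_0(x_0,y_0)$ and $p_n\to y_0$.

For large $n$ we have $(x_n,p_n)\in O$, so only constraints in $J$ can be active at $p_n\in D_n$. By maximality of $t_n$, the active gradients are linearly dependent. Hence all constraints in $J$ are active, $(x_n,p_n)$ is critical, and $D_n=K_0(x_n,p_n)$.

Moreover, $p_n\in\ri D_n$ for large $n$. Otherwise, unit vectors of $F(x_n,p_n)$ normal to $D_n$ at $p_n$ would accumulate at a unit vector of $F(x_0,y_0)$ normal to $K_0(x_0,y_0)$ at $y_0$. This is impossible by Step 1, since $y_0$ is a relative interior point. Again by Step 1, $y_n-p_n\perp F(x_n,p_n)$. Convexity and \eqref{eq:circuit} now give
\[
t_n\ge\max_{i\in J}\langle\nabla g_i(x_n,p_n),y_n-p_n\rangle\ge c\|y_n-p_n\|.
\]
In view of \eqref{eq:tn}, $y_n=p_n$ for large $n$, so $(x_n,y_n)$ is critical.

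\emph{Step 3: $\bar y\in\ri K_0(\bar x,\bar y)$.} Together with Step 2, this will finish the proof. We fix $x=\bar x$ and omit it. Suppose that $\bar y$ lies on the relative boundary of $K:=K_0(\bar y)$, and put $F:=F(\bar y)$. Choose the origin at a point of $\ri K$ close to $\bar y$. By \eqref{eq:level}, it is critical and $K_0(0)=K\subseteq F$. By Step 2 and Lemma~\ref{lem:parallel}, all points of a ball $N$ around $0$ are critical with the same space $F$. In particular, the functions $g_i$, $i\in J$, are constant along $F$ in $N$.

For small $t>0$, consider the convex body of $F^\perp$
\[
Q_t:=\{w\in F^\perp:g_i(w)\le g_i(0)+t,\ i\in J\}.
\]
Let $z\in F$ and $w\in F^\perp$ satisfy $g_i(z+w)\le g_i(0)+t$ for $i\in J$. Then $\|w\|\le t/c$ by convexity and \eqref{eq:circuit}. So $w\in N$, and $g_i(w)\le g_i(z+w)$ because $\nabla g_i(w)\perp F$. This shows that $Q_t\subseteq(t/c)\B$ and $K_t(0)\subseteq F+Q_t$. For $w\in Q_t$, put
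\[
A_w:=K_0(w)-w,\qquad D_w:=\{z\in F:z+w\in K_t(0)\}.
\]
Then $A_w\subseteq D_w$, and all these sets contain a fixed ball of $F$ around $0$.

Take a Lipschitz function on $F$ that is supported in this ball and has integral $1$, and compose it with the projection onto $F$. Its means over $K$, $K_0(w)$ and $K_t(0)$ are the reciprocals of $|K|$, $|A_w|$ and $\int|D_w|\,d\mu_{Q_t}(w)$, respectively. These volumes are bounded, and the parameters of the three sets differ by $O(t)$. Therefore
\begin{equation}\label{eq:volumes}
\int\big(|D_w|-|A_w|\big)\,d\mu_{Q_t}(w)=O(t).
\end{equation}

Choose $\bar z\in F\setminus K$ so close to $\bar y$ that $g_i(\bar z)<\eta$ for $i\notin J$, and put $E_w:=\conv(A_w\cup\{\bar z\})$. For small $w$, the set $E_w+w$ satisfies the constraints outside $J$. Since $A_w\to K$ as $w\to0$, we also have $|E_w|\ge e^{c'}|A_w|$ for a fixed $c'>0$.

Fix $\alpha>0$, and let $w\in\frac12Q_t\subseteq Q_{t/2}$. Every point $z$ of $(1-\alpha t)A_w+\alpha tE_w\subseteq F$ is within $O(\alpha t)$ of $A_w$. By \eqref{eq:level}, the gradients $\nabla g_i$, $i\in J$, are orthogonal to $F$ on $A_w+w$. They are uniformly continuous on bounded sets, so for small $t$, uniformly in $z$ and $w$,
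\[
g_i(z+w)\le g_i(w)+o(t)\le g_i(0)+t.
\]
Thus $(1-\alpha t)A_w+\alpha tE_w\subseteq D_w$. The Brunn--Minkowski inequality gives
\[
|D_w|\ge|A_w|^{1-\alpha t}|E_w|^{\alpha t}\ge(1+c'\alpha t)|A_w|.
\]
Since $\mu_{Q_t}(\frac12Q_t)\ge2^{-m}$, the integral in \eqref{eq:volumes} is at least $2^{-m-1}c'\alpha t|K|$ for small $t$. As $\alpha$ is arbitrary, this is a contradiction.
\end{proof}

We apply the theorem to the sets
\[
S_\varepsilon(x):=\{y:g(x,y)\le0,\ f(x,y)\le v(x)+\varepsilon\}
\]
of $\varepsilon$-optimal responses. Here $f$ satisfies the same assumptions as the $g_i$, and $v(x):=\inf\{f(x,y):g(x,y)\le0\}$. In \cite[Theorem 5.1]{CFSS}, the tolerance $\varepsilon>0$ is fixed. Under CPLD, one bound holds down to $\varepsilon=0$.

\begin{corollary}
Let $X$ be compact and $v$ Lipschitz, and let $S_0$ have nonempty bounded values. Assume that the system $(f-v,g)$ satisfies CPLD on the graph of $S_0$. Then there is $\varepsilon_0>0$ such that $(x,\varepsilon)\mapsto\mu_{S_\varepsilon(x)}$ is Lipschitz for $W_\infty$ on $X\times[0,\varepsilon_0]$. In particular, for a Lipschitz cost $\theta$, the leader's objective is Lipschitz uniformly in $\varepsilon\in[0,\varepsilon_0]$, and it converges uniformly at rate $O(\varepsilon)$ as $\varepsilon\to0$.
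\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cpld} with $b=(\varepsilon,0,\dots,0)$ at each $\bar x\in X$. By compactness, the belief is locally Lipschitz on some set $X\times[0,\varepsilon_0]$. A locally Lipschitz map on a compact space is Lipschitz.
\end{proof}

\begin{example}
Let $a:X\to\R^m$ and $t:X\to[0,\frac12]$ be Lipschitz with $\|a(x)\|=1$, and let
\[
S(x):=\{y:\|y\|^2\le1,\ -t(x)\le\langle a(x),y\rangle\le t(x)\}.
\]
These sets are curved, rotate with $x$, and lose a dimension where $t$ vanishes, so in general neither (I) nor (II) applies. The only possible positive circuit of active gradients is $\{a(x),-a(x)\}$. Hence CPLD holds, and $\iota$ is locally Lipschitz for $W_\infty$.\hfill$\Diamond$
\end{example}

\subsection{Linear problems with moving coefficients}

Let $I$ be a possibly infinite index set with $0\notin I$. Consider
\[
\Gamma(x):=\{y:\langle a_i(x),y\rangle\le b_i(x),\ i\in I\},\qquad S(x):=\argmin_{y\in\Gamma(x)}\langle a_0(x),y\rangle.
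\]

\begin{theorem}\label{thm:linear}
Assume that all the maps $a_i:X\to\B$ and $b_i:X\to\R$ are $L$-Lipschitz, and let $k\ge1$. Assume also that, for every $x$, we have $\emptyset\ne\Gamma(x)\subseteq R\B$ and $\dim S(x)\le k$, and that $\gamma$ is a Hoffman constant of $(a_i(x))_{i\in I\cup\{0\}}$. Then
\[
\Lip_{W_\infty}(\iota)\le C_k(1+\gamma)^{k+1}(1+R)L.
\]
\end{theorem}

\begin{proof}
Put $L':=(1+R)L$. A point of $\Gamma(x')$ violates the constraints of $\Gamma(x)$ by at most $L'd(x,x')$. After adding the redundant constraint $\langle a_0(x),y\rangle\le R$, we see that $\Gamma$ is $\gamma L'$-Lipschitz. Hence the optimal value $v$ is $(1+\gamma)L'$-Lipschitz.

The set $S(x)$ is obtained from $\Gamma(x)$ by adding the constraint $\langle a_0(x),y\rangle\le v(x)$. A point of $S(x')$ violates this system by at most $(2+\gamma)L'd(x,x')$, so $\Lip(S)\le(1+\gamma)^2L'$. By Lemma~\ref{lem:examples}(2), the values of $S$ are $(1+\gamma)$-repetitive. Theorem~\ref{thm:main} gives the result.
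\end{proof}

When the vectors $a_i$ are constant and finite in number, a Hoffman constant always exists. This yields (II), for $W_\infty$ and with a bound.

\section{Conclusion and open questions}\label{sec:end}

On repetitive sets, the neutral belief moves at the same speed as its support, up to a factor whose worst-case order is exactly $\kappa^{k-1}$. For smooth convex systems with perturbed right-hand sides, this accounts for all cases in which every Lipschitz cost has a locally Lipschitz expected value.

We have not optimized the constant $C_k$, and we do not know its true growth in $k$. The necessity part of Theorem~\ref{thm:cpld} uses both the differentiability of the constraints and the freedom to perturb $b$. We leave open a characterization for nonsmooth constraints, or for a prescribed family of perturbations.

\begin{thebibliography}{99}

\bibitem{AD} G.~Acosta and R.~G. Dur\'an. An optimal Poincar\'e inequality in $L^1$ for convex domains. \emph{Proc. Amer. Math. Soc.}, 132:195--202, 2004.

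\bibitem{AHSS} R.~Andreani, G.~Haeser, M.~L. Schuverdt, and P.~J.~S. Silva. A relaxed constant positive linear dependence constraint qualification and applications. \emph{Math. Program.}, 135:255--273, 2012.

\bibitem{CCP} J.~Camacho, M.~J. C\'anovas, and J.~Parra. From calmness to Hoffman constants for linear semi-infinite inequality systems. arXiv:2107.10000, 2021.

\bibitem{CFSS} J.~Cotrina, G.~Flores, D.~Salas, and A.~Svensson. Lipschitz continuity of expected value under decision-dependent uncertainty with moving support. arXiv:2509.08252, 2025.

\bibitem{DX} D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with decision-dependent distributions. \emph{Math. Oper. Res.}, 48(2):954--998, 2023.

\bibitem{FKM} H.~Fujita, Y.~Kitabeppu, and A.~Mitsuishi. Distance functions on convex bodies and symplectic toric manifolds. arXiv:2003.02293, 2020.

\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Research Nat. Bur. Standards}, 49:263--265, 1952.

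\bibitem{Kuw} K.~Kuwada. Duality on gradient estimates and Wasserstein controls. \emph{J. Funct. Anal.}, 258:3758--3774, 2010.

\bibitem{LP} J.~C. Lagarias and P.~A.~B. Pleasants. Repetitive Delone sets and quasicrystals. \emph{Ergodic Theory Dynam. Systems}, 23:831--867, 2003.

\bibitem{MM} L.~Mallozzi and J.~Morgan. Hierarchical systems with weighted reaction set. In \emph{Nonlinear Optimization and Applications}, pages 271--282. Springer, 1996.

\bibitem{MeMi} P.~Mehlitz and L.~I. Minchenko. R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization. arXiv:2005.06768, 2020.

\bibitem{QW} L.~Qi and Z.~Wei. On the constant positive linear dependence condition and its application to SQP methods. \emph{SIAM J. Optim.}, 10(4):963--981, 2000.

\bibitem{SS} D.~Salas and A.~Svensson. Existence of solutions for deterministic bilevel games under a general Bayesian approach. \emph{SIAM J. Optim.}, 33(3):2311--2340, 2023.

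\bibitem{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem{Str} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.

\end{thebibliography}

\end{document}
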